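# Rational iteration functions of maximal order for roots of known multiplicity using $f$ and $f'$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chun showed that a reflection turns any iteration function of order two at a simple root into one of order three. We extend this construction to roots of any known multiplicity $m$ and to arbitrarily high order. From any iteration function of order two we obtain, for each $n\ge4$, one of order at least $5\cdot2^{n-4}+1$, using $n$ values of $f$ or $f'$ and arithmetic operations only. If the given function is Schröder's, no other evaluation is needed. We then prove that for $m\ge3$ no rational iteration without memory using $n$ values of $f$ or $f'$ has higher order. The maximal orders in this class for $n=1,2,\dots$ are exactly $1,2,4,6,11,21,41,\dots$. In particular, the Kung–Traub order $2^{n-1}$ is unattainable in it when $m\ge3$ and $n\ge4$.

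*Keywords:* Iteration function; Multiple roots; Multipoint methods; Order of convergence; Kung–Traub bound

## 1. Introduction

We study iterative methods for a root $\alpha$ of $f(x)=0$ whose multiplicity $m$ is known. The methods may evaluate $f$ and $f'$, but no higher derivative. The basic example is Schröder's second-order modification of Newton's method [1], with iteration function

$$\phi(x)=x-m\frac{f(x)}{f'(x)}.\tag{1}$$

For $m=1$, Chun [2, Theorem 2.1] proved that if $\phi$ is any smooth iteration function of order two and $z=2x-\phi(x)$, then $z-f(z)/f'(x)$ has order at least three. The best order at simple roots is now known. Kung and Traub [3] attained order $2^{n-1}$ with $n$ evaluations by rational formulas, and Colbrook [4] recently proved their conjecture that no method without memory does better.

Multiple roots are excluded from Chun's theorem, and his methods converge only linearly at the double root in his tests. Rational methods of order three for multiple roots are given, for example, in [5]. Li, Liao and Cheng [6] attained order four with three evaluations, which is the best efficiency among the published rational formulas in $f$ and $f'$ known to us for general $m$. The methods of orders six and eight in [7,8] use radicals such as $(f(y)/f(x))^{1/m}$. These are costly [9], and the stated order of such formulas depends on a correct choice of branch; see [10] and Example 3.3.

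In this paper we determine exactly what order can be reached by rational formulas. Theorem 2.1 contains Chun's theorem, extends it to every multiplicity, and raises the order to $5\cdot2^{n-4}+1$. Theorem 2.2 shows that this order is maximal for all $m\ge3$ and $n\ge4$.

The construction combines Chun's reflection with Schröder's passage to $f^{1/m}$ (see [9]) and the inverse interpolation of [3]. The upper bound follows the principle of perturbing $f$ without changing the data [4,11]. Its new ingredient is that an evaluation made as close to a multiple root as the data allow leaves an ambiguity which no rational formula can resolve.

## 2. Main result

Put $e=x-\alpha$. We write $\phi\in I_p$, and say that $\phi$ has order at least $p$, if $\phi(x)-\alpha=O(|e|^p)$ as $x\to\alpha$, $x\ne\alpha$. No smoothness of $\phi$ is assumed. Let

$$p_j=5\cdot2^{j-4}+1\quad(j\ge4),\qquad\text{so that}\quad p_4=6,\quad p_{j+1}=2p_j-1.$$

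Chun's point $2x-\phi(x)$ is obtained by displacing the best available approximation $\phi(x)$ by a known amount which is much larger than its error. The position of the new point relative to $\alpha$ is therefore known to leading order. At a multiple root this identifies the correct branch of $f^{1/m}$, which can then be computed from a truncated binomial series. We use such a displacement repeatedly.

Fix $n\ge4$ and $\phi\in I_2$, and set

$$\delta=m\frac{f(x)}{f'(x)},\qquad S(\rho)=\sum_{i=0}^{p_n-3}\binom{1/m}{i}(\rho-1)^i,\qquad A(t,\sigma)=S\!\left(\frac{\delta^mf(t)}{\sigma^mf(x)}\right).$$

Let $y=\phi(x)$. If $f(y)=0$, return $\psi_n(x)=y$. Otherwise put

$$\varepsilon=m\frac{f(y)}{f'(y)},\qquad\lambda=A(y,\varepsilon),\qquad\eta_4=\varepsilon\lambda.\tag{2}$$

For $j=4,\dots,n$, let $H_j$ be the polynomial of degree less than $j$ with

$$H_j(\delta)=x,\quad H_j'(\delta)=1,\quad H_j(\eta_4)=y,\quad H_j'(\eta_4)=1/\lambda,\quad H_j(\eta_i)=z_i\ \ (5\le i\le j),\tag{3}$$

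and put $\psi_j(x)=H_j(0)$. If $j<n$, continue with

$$\sigma_j=\varepsilon\delta^{p_j-3},\qquad z_{j+1}=\psi_j(x)+\sigma_j,\qquad\eta_{j+1}=\sigma_jA(z_{j+1},\sigma_j).\tag{4}$$

Apart from $\phi(x)$, this uses the $n$ values $f(x),f'(x),f(y),f'(y),f(z_5),\dots,f(z_n)$.

**Theorem 2.1.** *Let $n\ge3$. Let $\alpha$ be a zero of multiplicity $m\ge1$ of a function $f$ which is real and of class $C^{m+n}$, or holomorphic, near $\alpha$. Let $\phi\in I_2$.*

*(a) With $z=2x-\phi(x)$, the following function belongs to $I_3$:*

$$\psi(x)=z-\frac{2(m-1)f(x)+2^{1-m}f(z)}{f'(x)}.\tag{5}$$

*(b) If $n\ge4$, then $\psi_n(x)$ is defined for all $x\ne\alpha$ close to $\alpha$, and $\psi_n\in I_{p_n}$.*

**Proof.** Write $f(t)=(t-\alpha)^mh(t)$ and $g(t)=(t-\alpha)(h(t)/h(\alpha))^{1/m}$, taking the root close to $1$. Then $g\in C^n$ and $g'(\alpha)=1$. For fixed $x$ put $\gamma(t)=g(t)/g'(x)$. We have

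$$\gamma(x)=\delta=e(1+O(e)),\qquad\gamma'(x)=1,\qquad\gamma(t)^m=\delta^mf(t)/f(x).$$

(a) Let $\zeta=z-\alpha=2e+O(e^2)$. Taylor's formula gives

$$z-\gamma(z)-\alpha=\tfrac12g''(\alpha)\,\zeta(2e-\zeta)+O(e^3)=O(e^3).$$

The number $\gamma(z)/(2\delta)=1+O(e)$ has $m$th power $\rho=f(z)/(2^mf(x))$. Hence $\gamma(z)=2\delta(1+(\rho-1)/m)+O(e^3)$, and the main term is the fraction in (5).

(b) Put $M=p_n-2$. By the binomial series,

$$\gamma(t)/\sigma=1+O(e)\quad\Longrightarrow\quad A(t,\sigma)=\gamma(t)/\sigma+O(e^M).\tag{6}$$

We may assume $y\ne\alpha$. Then $\varepsilon=\gamma(y)/\gamma'(y)$ is nonzero and $O(e^2)$. Since $\gamma'(y)=1+O(e)$, (6) gives $\lambda=\gamma'(y)+O(e^M)$ and $\eta_4=\gamma(y)+O(\varepsilon e^M)$. We prove by induction that

$$\psi_j(x)-\alpha=O(\varepsilon e^{p_j-2}),\qquad4\le j\le n.\tag{7}$$

Assume (7) for the indices $i$ with $4\le i<j$. For these indices $z_{i+1}-\alpha=\sigma_i(1+O(e))$, so (6) yields

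$$\eta_{i+1}=\gamma(z_{i+1})+O(\sigma_ie^M)=\sigma_i(1+O(e)).$$

Thus the nodes $\delta,\eta_4,\dots,\eta_j$ are nonzero, and each is $O(e)$ times its predecessor. In particular, $H_j$ exists.

The inverse $\Phi$ of $\gamma$ satisfies $\Phi(0)=\alpha$, and its derivatives up to order $n$ are bounded near $0$, uniformly in $x$. Let $\widetilde H_j$ be its Hermite interpolant at the nodes of (3). The interpolation remainder gives

$$\widetilde H_j(0)-\alpha=O(\delta^2\eta_4^2\eta_5\cdots\eta_j)=O(\varepsilon e^{p_j-2}),$$

because $\delta^2\eta_4^2=O(\varepsilon e^4)$ and $\eta_{i+1}=O(e^{p_i-1})$.

The data of $H_j$ and $\widetilde H_j$ agree at $\delta$. Their other values differ by $O(\varepsilon e^M)$, and their derivatives at $\eta_4$ differ by $O(e^M)$. For a node $\omega$ let

$$\Lambda_\omega(s)=\prod_{\omega'\ne\omega}\frac{s-\omega'}{\omega-\omega'},$$

with double nodes repeated. Since $|\omega-\omega'|\ge\frac12\max(|\omega|,|\omega'|)$, both $\Lambda_\omega(0)$ and $\omega\Lambda_\omega'(\omega)$ are bounded. The fundamental polynomial at a simple node is $\Lambda_\omega$. At a double node the two fundamental polynomials are $\Lambda_\omega(s)(1-\Lambda_\omega'(\omega)(s-\omega))$ and $\Lambda_\omega(s)(s-\omega)$. At $s=0$ these three are $O(1)$, $O(1)$ and $O(\omega)$. Hence $H_j(0)-\widetilde H_j(0)=O(\varepsilon e^M)$, which proves (7). Taking $j=n$ and using $\varepsilon=O(e^2)$ completes the proof. □

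For $m=1$, part (a) is Chun's theorem. To state the optimality of part (b), define a *rational iteration with $n$ evaluations* to be a scheme

$$z_j=R_j(x,w_1,\dots,w_{j-1}),\quad w_j=f^{(s_j)}(z_j)\quad(1\le j\le n),\qquad\psi(x)=R_{n+1}(x,w_1,\dots,w_n).$$

Here the $s_j\in\{0,1\}$ are fixed, and the $R_j$ are fixed quotients of polynomials with complex coefficients. They may depend on $m$. Their degrees and the positions of the $z_j$ are unrestricted.

For the upper bound we require the order only on an open set of polynomials. The scheme has *order at least $p$ at multiplicity $m$* if the following holds for some $N\ge2n$ and all $(\alpha,a_0,\dots,a_N)$ in some nonempty open subset of $\mathbf R^{N+2}$: when

$$f(\alpha+t)=P(t):=\sum_{i=0}^Na_it^{m+i},$$

no denominator vanishes identically in $x$, and $\psi\in I_p$.

**Theorem 2.2.** *The maximal order at multiplicity $m$ of a rational iteration with $n$ evaluations of $f$ or $f'$ is*

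$$\begin{cases}5\cdot2^{n-4}+1&\text{if }m\ge3\text{ and }n\ge4,\\ 2^{n-1}&\text{if }m\le2\text{ or }n\le3.\end{cases}$$

The first line is the new assertion. In the second, the methods are those of [1,3,6], and the bound for $m=1$ is the rational form of the result of [4]. The proof below covers both lines and rests on three lemmas.

Regard $\alpha,a_0,\dots,a_N,e$ as indeterminates, and put

$$x=\alpha+e,\qquad\mathbb F=\mathbf C(\alpha,a_0,\dots,a_N),\qquad\mathbb K=\mathbb F(e).$$

For $\xi\in\mathbb K$, let $v(\xi)$ be its order at $e=0$, called its valuation, and let $\operatorname{in}\xi$ be the leading term of its Laurent series. Let $\mathfrak o=\{\xi:v(\xi)\ge0\}$. A bar denotes reduction from $\mathfrak o$ to $\mathbb F$ modulo $e$.

All $z_j$, $w_j$ and $\psi$ lie in $\mathbb K$. Order at least $p$ implies $v(\psi-\alpha)\ge p$, since a nonzero element of $\mathbb F$ cannot vanish on an open set. It therefore suffices to bound $\kappa_n$, where

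$$L_j=\mathbf C(x,w_1,\dots,w_j),\qquad\kappa_j=\sup\{v(\xi-\alpha):\xi\in L_j\}.$$

Put $t_j=z_j-\alpha$ and call $k_j=v(t_j)$ the *level* of the $j$th node. Clearly $k_{j+1}\le\kappa_j$.

Let $V_j$ be the set of $F\in\mathfrak o[t]$ of degree at most $m+N$ which are divisible by $t^{m-1}$ and satisfy $F^{(s_i)}(t_i)=0$ for $i\le j$. Such an $F$ is a *$q$-variation at stage $j$* if its coefficient of $t^{m-1}$ has valuation $q\ge1$. It is *strict* if its coefficient of $t^m$ also has positive valuation.

**Lemma 2.3.** *Suppose there is a $q$-variation at stage $j$.*

*(a) We have $\kappa_j\le q$.*

*(b) If the variation is strict, $m\ge3$ and $k_{j+1}=q$, then $\kappa_{j+1}\le q$.*

*(c) If $V_j$ contains a polynomial with lowest term $e^rt^m$, $r\ge1$, then there is a strict $(q+r)$-variation at stage $j+1$.*

**Proof.** Let $F=\sum_{i=-1}^Nb_it^{m+i}$ be the variation. With $a_{N+1}=0$, define a derivation $D$ of $\mathbb K$ over $\mathbf C$ by

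$$D\alpha=-\frac{b_{-1}}{ma_0},\qquad De=-D\alpha,\qquad Da_i=b_i+(m+i+1)a_{i+1}D\alpha.$$

It is an $\mathfrak o$-linear combination of $\partial_\alpha$, $e\partial_e$ and the $\partial_{a_i}$. Hence

$$v(D\xi)\ge v(\xi)\qquad(\xi\in\mathbb K).\tag{8}$$

For $G\in\mathbb K[t]$ put $\nabla G=G^D-(D\alpha)G'$, where $G^D$ is obtained by applying $D$ to the coefficients. Then $\nabla P=F$, and

$$Dz_i=0\quad\Longrightarrow\quad D\big(G^{(s_i)}(t_i)\big)=(\nabla G)^{(s_i)}(t_i).\tag{9}$$

Starting from $Dx=0$ and taking $G=P$, we find inductively that $D$ vanishes on $L_j$. In particular, $Dz_i=0$ for $i\le j+1$.

(a) For $\xi\in L_j$, (8) gives $v(\xi-\alpha)\le v(D\alpha)=q$.

(b) Consider the derivation $D_0=\sum_i\overline{Da_i}\,\partial_{a_i}+\overline{De/e}\;e\partial_e$, and let $E\subset\mathbb K$ be its field of constants. For $\xi\ne0$ we have

$$v(D\xi-D_0\operatorname{in}\xi)>v(\xi).$$

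Thus $E$ contains the leading terms of all nonzero elements of $L_j$. By strictness it also contains $a_0$.

Let $\tau=\operatorname{in}t_{j+1}$. Since $v(Dt_{j+1})=q=v(t_{j+1})$, we have $D_0\tau\ne0$. In characteristic zero, elements algebraic over the constants are constants, so $\tau$ is transcendental over $E$. Moreover,

$$\operatorname{in}w_{j+1}=m^{s_{j+1}}a_0\tau^\mu,\qquad\mu=m-s_{j+1}\ge2.$$

In a sum $\sum_i\xi_iw_{j+1}^i$ with $\xi_i\in L_j$, the leading terms of the summands of least valuation cannot cancel, by transcendence. So every nonzero element of $L_{j+1}$ has its leading term in $E(\tau^\mu)$.

If some $\xi\in L_{j+1}$ satisfied $v(\xi-\alpha)>q$, then $\operatorname{in}(z_{j+1}-\xi)=\tau$. This is impossible, because $\tau\notin E(\tau^\mu)$.

(c) Let $G$ be the given polynomial and $\xi=G^{(s_{j+1})}(t_{j+1})$. Put $\rho=D\xi/\xi$, or $\rho=0$ if $\xi=0$. By (8), $\rho\in\mathfrak o$, and by (9), $\nabla G-\rho G\in V_{j+1}$. The coefficient of $t^{m-1}$ in this polynomial is $-me^rD\alpha$. That of $t^m$ has valuation at least $\min(q,r)$. □

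Part (c) moves the root after the next node has been fixed, as the adversary in [4] does.

To construct variations, we first treat the nodes of one level. A *block* is a list of pairs $(c_i,s_i)$, $1\le i\le\nu$, with $v(c_i)=0$ and $s_i\in\{0,1\}$. Repetitions are allowed. Let $U$ be the $\mathfrak o$-module of those $\mathbb K$-linear combinations of the sequences $(l^{s_i}c_i^l)_{l\ge0}$ whose terms all lie in $\mathfrak o$; here $0^0=1$. For an integer $a\ge0$, the block *fits* $(a,d)$ if

$$u\in U,\quad\bar u_{a+1}=\dots=\bar u_{a+d}=0\quad\Longrightarrow\quad\bar u=0.$$

The exceptional blocks in the next lemma involve orthogonal polynomials, as do Brent's methods [12].

**Lemma 2.4.** *Consider a block of $\nu$ pairs.*

*(a) It fits $(a,2\nu-1)$ for every $a$.*

*(b) If $\nu\ge2$ and $\bar c_2/\bar c_1\notin\mathbf C\setminus\{1\}$, it fits $(a,2\nu-2)$ for every $a$.*

*(c) If $\nu=2$, or if $\nu=3$ and $\bar c_1=\bar c_2$, it fits $(a,\nu)$ for all $a$ with at most one exception.*

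**Proof.** Let $b=\sum s_i$. Each $u\in U$ satisfies the recurrence with characteristic polynomial $\prod(T-c_i)^{1+s_i}$. Its extreme coefficients are units, so its reduction can be run in both directions. Hence the block fits $(a,\nu+b)$. If $b=\nu$, the same argument applied to $u_l/l$, $l\ge1$, together with $u_0=0$, shows that it fits $(a,\nu)$. This proves (a). It leaves only the case $b=\nu-1$ in (b) and (c), and the case $\nu=3$, $b=1$ in (c).

Let $b=\nu-1\ge1$. Dividing all $c_i$ by a common unit, assume that the pair with $s_i=0$ has $c_i=1$. Then $u_l=u_0+lr_l$, where $r$ satisfies the recurrence of $\chi(T)=\prod_{s_i=1}(T-c_i)$ and $r_l\in\mathfrak o$ for $l\ge1$.

Suppose that $\bar u\ne0$ vanishes for $a<l\le a+d$, where $d\ge b$. Then $\bar u_0\ne0$, since otherwise $\bar r$ would have $b$ consecutive zeros and $\bar u$ would vanish. Substituting $\bar r_l=-\bar u_0/l$ in the recurrence gives

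$$\int_0^1T^{l-1}\bar\chi(T)\,dT=0\qquad(a<l\le a+d-b),\tag{10}$$

where polynomials are integrated term by term.

For $d=2b$, the equations (10) for the lower coefficients of $\bar\chi$ have a nonsingular rational Gram matrix. So $\bar\chi$ is the monic orthogonal polynomial of degree $b$ for the weight $T^a$ on $(0,1)$. Its zeros are simple and lie in $(0,1)$, which contradicts the hypothesis of (b).

For $d=\nu$, (10) says that $\int_0^1T^a\bar\chi\,dT=0$. Under the hypothesis of (c) there are three possibilities:

- If $\bar\chi=T-\beta$, then $\beta=(a+1)/(a+2)$.
- If $\bar\chi=(T-1)(T-\beta)$, then $\beta=(a+1)/(a+3)$.
- If $\bar\chi=(T-\beta)^2$, then $\beta$ is a nonreal complex number with $|\beta|^2=(a+1)/(a+3)$.

In each of them the block determines $a$.

Finally let $\nu=3$ and $b=1$. Renumber so that $s_3=1$, and put $\chi=(T-c_1)(T-c_2)=\sum\chi_iT^i$. For each $u\in U$ there is $B\in\mathbb K$ with

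$$\tilde u_l:=\sum_i\chi_iu_{l+i}=Bc_3^l\big(l\chi(c_3)+c_3\chi'(c_3)\big).$$

The last factor has its least valuation at every $l\ge0$, with at most one exception $l_0$, which is independent of $u$. Suppose $a+1\ne l_0$ and $\bar u_{a+1}=\bar u_{a+2}=\bar u_{a+3}=0$. Then $v(\tilde u_{a+1})>0$, so $v(\tilde u_l)>0$ for all $l$. Thus $\bar u$ satisfies the recurrence of $\bar\chi$, and $\bar u=0$. □

A positive level $k$ is *occupied* at stage $j$ if $k_i=k$ for some $i\le j$. Its block consists of the corresponding pairs $(t_i/e^k,s_i)$, in order of evaluation.

**Lemma 2.5.** *Suppose $t_1,\dots,t_j\ne0$, and let $h_1>\dots>h_r$ be the occupied levels at stage $j$. Let $\ell_0\in\{m-1,m\}$ and $\ell_i=\ell_{i-1}+d_i$, where the width $d_i\ge1$ is at most twice the number of nodes of level $h_i$. Suppose the block of level $h_i$ fits $(\ell_{i-1},d_i)$ for each $i$. Then $V_j$ contains a polynomial with lowest term $e^Qt^{\ell_0}$, where $Q=\sum h_id_i$. If $\ell_0=m-1$ and $\sum d_i\ge2$, this polynomial is a strict $Q$-variation.*

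**Proof.** Let $W(t)=\prod(1-t/t_i)^2\in\mathfrak o[t]$, the product being over $i\le j$ with $k_i\le0$. Define $\pi(\ell_0)=Q$ and $\pi(l)=\pi(l-1)-h_i$ for $\ell_{i-1}<l\le\ell_i$. Then $\pi$ decreases to $\pi(\ell_r)=0$. We seek

$$F(t)=W(t)\sum_{l=\ell_0}^{\ell_r}b_le^{\pi(l)}t^l,\qquad b_{\ell_0}=1,\quad b_l\in\mathfrak o.\tag{11}$$

This polynomial has degree at most $m+2j$ and satisfies the conditions at the nodes of nonpositive level.

Let a sequence $u$ act on polynomials in $T$ by $T^l\mapsto u_l$. The conditions at level $h_i$ say that the module $U$ of its block annihilates $F(e^{h_i}T)$. This module is free of finite rank, since $\mathfrak o$ is a discrete valuation ring and finitely many terms determine $u$. The reductions of a basis are linearly independent, because $\bar u=0$ implies $u/e\in U$. By hypothesis they remain independent when restricted to $\ell_{i-1}<l\le\ell_i$.

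The function $\pi(l)+h_il$ takes its minimum $\mu_i$ exactly on $[\ell_{i-1},\ell_i]$. Also $W(e^{h_i}T)\equiv1$ modulo $e$. Therefore the equations $u(e^{-\mu_i}F(e^{h_i}T))=0$, with $u$ in the basis, have coefficients in $\mathfrak o$ and reduce to

$$\sum_{l=\ell_{i-1}}^{\ell_i}\bar u_l\bar b_l=0.$$

Taking all levels together, the reduced matrix in the unknowns $b_l$, $l>\ell_0$, is block triangular with diagonal blocks of full row rank. So the original matrix has full row rank with a maximal minor which is a unit, and the system is solvable in $\mathfrak o$. If $\sum d_i\ge2$, then $\pi(\ell_0+1)>0$, which gives strictness. □

**Proof of Theorem 2.2.** For $m\ge3$ and $n\ge4$, the stated order is attained by Theorem 2.1(b) with $\phi$ given by (1). For $n=1,2,3$ it is attained by $\psi(x)=x$, by (1), and by the rational fourth-order method of [6], which uses one value of $f$ and two of $f'$. For $m\le2$, apply to $f^{(m-1)}$ the rational derivative-free method of [3], which has order $2^{n-1}$ at simple zeros. We prove the upper bounds in four steps.

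*Step 1. The bound $2^{n-1}$.* Call a level *tight* if its block satisfies the hypothesis of Lemma 2.4(b). We claim that

$$\text{if }z_{j+1}\text{ is the second node of level }k\text{ and }\kappa_j\le k,\text{ then the level is tight.}\tag{12}$$

Otherwise let $z_i$ be its first node and $\beta=\overline{t_{j+1}/t_i}\in\mathbf C\setminus\{1\}$. Then $\xi=(z_{j+1}-\beta z_i)/(1-\beta)$ lies in $L_j$ and satisfies $v(\xi-\alpha)>k$, a contradiction.

Give an occupied level with $\nu$ nodes the width $2\nu-2$ if it is tight, and $2\nu-1$ otherwise. Let $Q_j$ be the resulting value of $Q$ at stage $j$, and call $Q_{j+1}-Q_j$ the *cost* of node $j+1$. The first node of level $k>0$ costs $k$. The second costs $k$ if the level is tight. Every other node of that level costs $2k$. Nodes of nonpositive level cost nothing.

Lemmas 2.4, 2.5 and 2.3(a) give

$$k_{j+1}\le\kappa_j\le\max(Q_j,1);\tag{13}$$

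when $Q_j=0$, use the variation $et^{m-1}W$. By induction, (13) also shows that no $t_j$ vanishes.

The first node of positive level thus has level $1$ and makes $Q_j=1$. The second also has level $1$ and, by (12), makes $Q_j=2$. From then on Lemma 2.5 gives a strict $Q_j$-variation. Moreover, every occupied level then satisfies $2k\le Q_j$, since a level $k\ge2$ can be opened only when $Q\ge k$, and opening it adds $k$. So each further node costs at most the current $Q_j$. Hence $\kappa_j\le2^{j-1}$ for $j\ge1$.

*Step 2. Propagation of the sharper bound.* Assume from now on that $m\ge3$. Statements about stages beyond $n$ are to be omitted.

Call node $j+1$ *critical* if it opens a new level $q$ and there is a strict $q$-variation at stage $j$. Lemma 2.3(b) and (12) then give

$$k_{j+2}\le\kappa_{j+1}\le q,\quad\text{and node }j+2\text{ costs at most }q\text{ unless its level was occupied at stage }j.\tag{14}$$

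Call a stage $j\ge4$ *good* if $Q_j\le p_j$ and $2k<p_j$ for every occupied level $k$. At a good stage $\kappa_j\le p_j$, and a return to an occupied level costs less than $p_j$.

In Step 4 two widths will be reduced in special cases, with Lemma 2.5 still applicable. As a result, one return to level $1$ may cost $3$, and one return to level $3$ may cost up to $9$. The second reduction is made only at stage $6$, before a good stage has been reached. Since $3<p_4$ and $9<p_6$, the preceding statement about returns remains true.

Let stage $j$ be good. If $k_{j+1}<p_j$, then $Q_{j+1}\le2p_j-1$, and stage $j+1$ is good. Otherwise $k_{j+1}=p_j=Q_j$, so node $j+1$ is critical. By (14),

$$\kappa_{j+1}\le p_j,\qquad Q_{j+2}\le3p_j\le4p_j-3=p_{j+2},$$

and all levels are at most $p_j$. Thus stage $j+2$ is good.

Consequently $\kappa_i\le p_i$ holds from any good stage onwards. It remains to reach a good stage, checking this inequality at the earlier stages $i\ge4$.

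*Step 3. The first four nodes.* If one of $k_1,k_2,k_3$ is nonpositive, then $Q_3\le2$, $k_4\le2$ and $Q_4\le4$, so stage $4$ is good. Otherwise $(k_1,k_2,k_3)$ is $(1,1,2)$ or $(1,1,1)$, and $Q_3=4$.

In the first case node $3$ is critical. Then $k_4\le2$ and $Q_4\le6$ by (14), so stage $4$ is good. In the second case stage $4$ is good if $k_4\le2$.

*Step 4. The case $k_1=k_2=k_3=1$, $k_4\in\{3,4\}$.* Since $z_1\in\mathbf C(x)$ and $k_1>0$, we have $z_1=x$. The valuation is trivial on $\mathbf C(x)$, so the valuations of nonzero elements of $L_1$ are multiples of $v(w_1)=m-s_1\ge2$. Hence $v(z_2-x)\ge2$. Lemma 2.4(c) therefore applies to the block $\mathcal B$ of the first three nodes.

Suppose first that $\mathcal B$ fits $(m-1,3)$. Then stage $3$ has a strict $3$-variation, so $k_4=3$ and node $4$ is critical. By (14), $\kappa_4\le3$ and $Q_5\le4+3+3$. Stage $5$ is good.

Suppose now that $\mathcal B$ does not fit $(m-1,3)$. Then it fits $(a,3)$ for all $a\ge m$. From stage $4$ on a higher level is occupied, so only such $a$ occur for level $1$ in Lemma 2.5. We therefore give level $1$ the width $3$ from stage $4$ on, as long as it has three nodes. A fourth node restores the width $6$, at cost $3$. Now $Q_4=3+k_4$.

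If $k_4=4$, then node $4$ is critical. So $\kappa_4\le4$, $Q_5\le11$, and stage $5$ is good.

Let $k_4=3$, so that $Q_4=6$. We construct a $5$-variation at stage $4$. Formula (11) at stage $3$, with $(\ell_0,d_1)=(m-1,4)$ and $(m,3)$, gives polynomials

$$G_0=T^{m-1}+\cdots,\qquad G_1=T^m+\cdots$$

in $\mathfrak o[T]$, written in increasing powers. Both have degree at most $m+3$ and are annihilated by the module $U$ of $\mathcal B$.

There is $u\in U$ with $\bar u\ne0$ and $\bar u_m=\bar u_{m+1}=\bar u_{m+2}=0$. As $\mathcal B$ fits $(m,3)$, we have $\bar u_{m+3}\ne0$. So $u(G_1)=0$ forces the coefficient of $T^{m+3}$ in $G_1$ to be divisible by $e$. It follows that both

$$F_0=e^{m+3}G_0(t/e)=e^4t^{m-1}+\cdots,\qquad F_1=e^{m+2}G_1(t/e)=e^2t^m+\cdots$$

belong to $V_3$. Since $v(t_4/e)=2$, the elements $t_4^{s_4}F_i^{(s_4)}(t_4)$ have valuations $3m+1$ for $i=0$ and $3m+2$ for $i=1$. Hence $eF_0-\rho F_1\in V_4$ for some unit $\rho$. This is a $5$-variation, and $\kappa_4\le5$.

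Lemma 2.5 with $\ell_0=m$ also gives an element of $V_4$ with lowest term $e^6t^m$. By Lemma 2.3(c), stage $5$ has a strict $11$-variation, and $\kappa_5\le11$.

If $k_5\ne3$, then node $5$ has level and cost at most $5$, and stage $5$ is good. If $k_5=3$, then $Q_5\le12$. If in addition $k_6\le9$, then $Q_6\le21$, and stage $6$ is good.

There remains $k_5=3$ with $k_6\in\{10,11\}$. The two-node block of level $3$ cannot fit $(m-1,2)$, since Lemma 2.5 would then give $\kappa_5\le9$. By Lemma 2.4(c) it fits $(a,2)$ for all $a\ge m$. From stage $6$ on we give it the width $2$, as long as it has two nodes; a third node then costs at most $9$. Now $\kappa_6\le Q_6=9+k_6\le20$. If $k_6=10$, stage $6$ is good. If $k_6=11$, node $6$ is critical, so $k_7\le11$, $Q_7\le31$, and stage $7$ is good.

In every case $\kappa_n\le p_n$ for $n\ge4$. □

The restriction to $f$ and $f'$ in Theorem 2.2 is essential. If $f^{(m-1)}$ is available, the method of [3] can be applied to it and has order $2^{n-1}$.

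## 3. Examples and comparison

Theorem 2.1 accepts any $\phi\in I_2$. In the first two examples we take (1), so that $y=x-\delta$.

**Example 3.1.** Let $n=4$, so that $S$ has degree at most three. With $\varepsilon$, $\lambda$ and $\eta=\eta_4$ from (2), and $\theta=\delta/(\delta-\eta)$, the Newton form of $H_4$ gives

$$\psi_4(x)=y-\varepsilon+\frac{\eta^2(\theta-1/\lambda)}{\delta-\eta}-\frac{\eta^2\delta\,(1+1/\lambda-2\theta)}{(\delta-\eta)^2}.\tag{15}$$

This method has order at least six. It uses the same four values as the methods of [7], but no radical. By Theorem 2.2, for $m\ge3$ no rational iteration with four values of $f$ or $f'$ has order seven or eight.

**Example 3.2.** Let $n=5$, so that $S$ has degree at most eight. Compute (15) with this $S$, and put $z_5=\psi_4(x)+\varepsilon\delta^3$ and $\eta_5=\varepsilon\delta^3A(z_5,\varepsilon\delta^3)$. Then

$$\psi_5(x)=\psi_4(x)+\big(z_5-H_4(\eta_5)\big)\frac{\delta^2\eta_4^2}{(\eta_5-\delta)^2(\eta_5-\eta_4)^2}$$

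has order at least eleven. Its efficiency index $11^{1/5}\approx1.615$ exceeds the index $4^{1/3}\approx1.587$ of [6]. The indices $p_n^{1/n}$ tend to $2$.

**Example 3.3.** We illustrate the dependence of radical formulas on the branch; compare [10]. The formula $y-\delta u(1+2u)$, with $y=x-\delta$ and $u=(f(y)/f(x))^{1/m}$, has order four when the correct branch is used [9].

Take $m\ge2$ and $f=g^m$ with $g(t)=t+t^2$. Then $y=x^2/(1+2x)$, and the correct branch is $g(y)/g(x)=x+O(x^2)$. For small $x<0$ this is negative, so the principal root differs from it by a root of unity $\omega\ne1$. With the principal root, the formula returns $(1-\omega)x^2+O(x^3)$ at these points. The estimate of Theorem 2.1 holds at all points sufficiently near the root.

Table 1 compares the proved orders. They refer to exact arithmetic; we report no floating-point experiments.

**Table 1.** Orders of rational iterations with at most $n$ values of $f$ or $f'$

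| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Best composition of (1) and [6] | 2 | 4 | 4 | 8 | 16 | 16 | 32 | 64 |
| Maximal order, $m\ge3$ | 2 | 4 | 6 | 11 | 21 | 41 | 81 | 161 |
| Maximal order, $m\le2$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 |

## 4. Conclusion

The displacement underlying Chun's construction works at roots of every known multiplicity. Combined with inverse interpolation, it turns any iteration function of order two into one of order at least $5\cdot2^{n-4}+1$, for each $n\ge4$, without extracting roots. For $m\ge3$ this is the maximal order of a rational iteration without memory that uses $n$ values of $f$ or $f'$. Our upper bound does not cover nonrational rules, or derivatives of orders $2,\dots,m-2$.

## References

[1] E. Schröder, Über unendlich viele Algorithmen zur Auflösung der Gleichungen, Math. Ann. 2 (1870) 317–365.

[2] C. Chun, A geometric construction of iterative functions of order three to solve nonlinear equations, Comput. Math. Appl. 53 (2007) 972–976.

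[3] H.T. Kung, J.F. Traub, Optimal order of one-point and multipoint iteration, J. ACM 21 (1974) 643–651.

[4] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660, 2026.

[5] C. Chun, H.J. Bae, B. Neta, New families of nonlinear third-order solvers for finding multiple roots, Comput. Math. Appl. 57 (2009) 1574–1582.

[6] S. Li, X. Liao, L. Cheng, A new fourth-order iterative method for finding multiple roots of nonlinear equations, Appl. Math. Comput. 215 (2009) 1288–1292.

[7] Y.H. Geum, Y.I. Kim, B. Neta, A class of two-point sixth-order multiple-zero finders of modified double-Newton type and their dynamics, Appl. Math. Comput. 270 (2015) 387–400.

[8] R. Behl, A. Cordero, S.S. Motsa, J.R. Torregrosa, An eighth-order family of optimal multiple root finders and its dynamics, Numer. Algorithms 77 (2018) 1249–1272.

[9] M.S. Petković, L.D. Petković, On root-ratio multipoint methods for finding multiple zeros of univariate functions, arXiv:1809.09518, 2018.

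[10] N.M. Ralević, D. Ćebić, On the optimality of some multi-point methods for finding multiple roots of nonlinear equation, Nonlinear Anal. Model. Control 21 (2016) 121–134.

[11] H. Woźniakowski, Maximal order of multipoint iterations using $n$ evaluations, in: J.F. Traub (Ed.), Analytic Computational Complexity, Academic Press, New York, 1976.

[12] R.P. Brent, Some high-order zero-finding methods using almost orthogonal polynomials, J. Austral. Math. Soc. Ser. B 19 (1975) 1–29.
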